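# Self-Paced Federated Learning Under Arbitrary Compression Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers parameter-free federated learning (FL) when the quality of each client's uplink changes over time. The recent ComParFreFL algorithm uses stepsizes that ignore the compression ratio. However, its guarantee is governed by the worst ratio each client ever uses, and its round complexity grows quadratically with the severity of compression. We propose PaceFL, in which the server advances only as fast as the clients' uploads get through. PaceFL needs no knowledge of the objective, the noise, the horizon or the compressors. It adds two scalars and a shared random rotation to each compressed message.

We prove a convergence rate for every schedule of client-specific, time-varying contraction factors, outages included, under arbitrary data heterogeneity and partial participation. For constant factors, the quadratic cost of compression becomes linear. Under full participation, the rate is optimal among zero-respecting algorithms on each schedule shared by the clients, even against algorithms that know the schedule in advance. With $N$ clients, it is optimal up to $\sqrt{1+\ln N}$ for constant client-specific factors and, with exact gradients, for every outage pattern.

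## 1. Introduction

The cost of an optimization method includes the effort spent tuning it. Parameter-free methods reduce this cost by running without knowledge of the smoothness, the noise level or the initial gap (Attia & Koren, 2024; Zhao et al., 2026). FL adds one more unknown, the network. Clients compress their uploads to fit a bandwidth that differs between devices, changes during training and sometimes vanishes.

Standard analyses summarize a compressor by one contraction factor $q<1$. EF21 (Richtárik et al., 2021), EF21-SGDM (Fatkhullin et al., 2023), NEOLITHIC (Huang et al., 2022) and SCAFCOM (Huang et al., 2024) set their parameters from $q$. The normalized method of Sadiev et al. (2025) does not, but $q$ then enters the leading term of its rate.

Yan, Zhong & Zhang (2026) recently introduced ComParFreFL. Its stepsizes depend only on the number $S$ of sampled clients, the number $K$ of local gradients and the horizon $T$. For smoothness $L$, initial gap $\Delta$ and noise level $\sigma$, their Theorem 2 bounds the average gradient norm by

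$$
\mathcal O\left(\frac{\Delta+L}{(SKT)^{1/4}}+\frac{(1+\alpha\sqrt S)\sigma}{\sqrt T}\right),\qquad 
\alpha=\sqrt{\frac1N\sum_i\frac{q_i^4}{(1-q_i)^2}}+\sqrt{\frac1N\sum_i q_i^2}. \tag{1}
$$

Two limitations remain. First, compression costs about $S/((1-q)^2\epsilon^2)$ rounds at accuracy $\epsilon$, against a known lower bound of $1/((1-q)\epsilon^2)$. Second, a client whose ratio varies must be charged its worst value, so one outage makes (1) vacuous. The algorithm itself suffers during outages, because the server keeps moving at full speed along a stale direction.

### 1.1. Main Contributions

We remove both limitations with a self-**Pace**d **FL** algorithm, **PaceFL**.

- We prove an anytime, parameter-free rate for every schedule $q_{i,t}\in[0,1]$ (Theorem 1). It has explicit constants, no logarithmic factors and no burn-in. It competes with the best weighting of the rounds chosen in hindsight.
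- For constant factors, this gives $\mathcal O\big(\frac1{SK\epsilon^4}+\frac1{S\epsilon^2}\sum_i\frac1{1-q_i}\big)$ rounds. Under full participation, the coefficient $1+\alpha\sqrt N$ in (1) becomes at most $\sqrt{1+\alpha}$. The bound also improves on that of tuned SCAFCOM.
- We prove lower bounds that hold schedule by schedule (Theorem 2). For every schedule common to the clients, they match Theorem 1 up to an absolute constant.

## 2. Self-Paced Parameter-Free Federated Learning

### 2.1. Problem Formulation

A server and $N$ clients seek a stationary point of

$$
f(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad \theta\in\mathbb R^d .
$$

In round $t=1,2,\dots$, a uniformly random set $\mathcal S_t$ of $S$ clients receives the model. Each $i\in\mathcal S_t$ evaluates $K$ stochastic gradients and uploads one vector through a compressor $\mathcal C_{i,t}$, whose output it knows. As in ComParFreFL, one uncompressed round initializes the control variates. The setting poses three difficulties:

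1. **Unrelated local objectives.** No similarity between the $f_i$ is assumed.
2. **A changing uplink.** The compressors vary with $i$ and $t$, and may output zero.
3. **No prior knowledge.** Neither the problem constants nor the quality of the compressors is known.

### 2.2. Development of PaceFL

PaceFL keeps the client momentum $m_i$, the control variate $c_i$ and the normalized direction of ComParFreFL. Algorithm 1 gives the details, with the convention $0/\|0\|=0$.

> **Algorithm 1** PaceFL
>
> **Require:** initial model $\theta^0$ and scale constants $R,B>0$ (default $R=B=1$)
>
> 1. Client $i$ averages $K_0=\max\{K,\lceil B/N\rceil\}$ stochastic gradients at $\theta^0$ into $m_i^{\rm init}$. The server receives $m^{\rm init}=\frac1N\sum_i m_i^{\rm init}$.
> 2. **for** phase $n=1,2,4,8,\dots$ **do**
> 3. &emsp;Set $r=R/\sqrt n$ and $\beta=\min\{1,NK/(Bn)\}$.
> 4. &emsp;Reset $\theta=\theta^0$, $m_i=c_i=m_i^{\rm init}$, $c=m^{\rm init}$, $h=\tau_i=\pi_i=0$ and $\gamma=1$.
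> 5. &emsp;**repeat** (one round $t$ per pass)
> 6. &emsp;&emsp;**Server:** set $\theta\leftarrow\theta-r\gamma\, c/\|c\|$ and $h\leftarrow h+\gamma$. Send $(\theta,h,n)$ to $\mathcal S_t$.
> 7. &emsp;&emsp;**Client** $i\in\mathcal S_t$: average $K$ stochastic gradients at $\theta$ into $g_i$.
> 8. &emsp;&emsp;&emsp;Set $m_i\leftarrow(1-\beta)m_i+\beta g_i$ and $\tau_i\leftarrow(1-\beta)\tau_i+\beta h$.
> 9. &emsp;&emsp;&emsp;Encode $\delta_i=m_i-c_i$ by (2) to get $\tilde\delta_i$ and $\rho_i$. Set $a_i=(1-\rho_i)(\tau_i-\pi_i)$.
> 10. &emsp;&emsp;&emsp;Upload $\tilde\delta_i$ and $a_i$. Set $c_i\leftarrow c_i+\tilde\delta_i$ and $\pi_i\leftarrow\pi_i+a_i$.
> 11. &emsp;&emsp;**Server:** set $c\leftarrow c+\frac1N\sum_{i\in\mathcal S_t}\tilde\delta_i$ and $\gamma\leftarrow\frac1N\sum_{i\in\mathcal S_t}a_i$.
> 12. &emsp;**until** $h\ge n$
> 13. &emsp;Draw one step of this phase with probability proportional to its $\gamma$. Its starting point becomes the output $\hat\theta$.
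> 14. **end for**

**Pacing the Server.** The clock $h$ adds up the step lengths in units of $r$. The stamps $\tau_i$ and $\pi_i$ record how far along this clock $m_i$ and $c_i$ are up to date. When part of a residual gets through, the client advances $\pi_i$ and returns the increment $a_i$ as a credit. The next step length is the average credit. The average lag $h-\frac1N\sum_i\pi_i$ therefore never exceeds one, whatever the network does.

**Averaging the Compression Errors.** A biased compressor can align the gradient noise of different clients and so destroy linear speedup. We prevent this with the rotate-and-rescale technique of Vargaftik et al. (2021; 2022).

Let $U$ be a fresh uniformly random orthogonal matrix, generated from randomness shared with the server. Let $e=\delta/\|\delta\|$, or a fixed unit vector if $\delta=0$. The client computes

$$
z=Ue,\quad y=\mathcal C_{i,t}(z),\quad 
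\tilde\delta=\frac{\langle y,z\rangle\|\delta\|}{\|y\|^2}U^\top y,\quad 
\rho=\sqrt{1-\frac{\langle y,z\rangle^2}{\|y\|^2}}. \tag{2}
$$

Thus $\tilde\delta$ is the projection of $\delta$ onto the span of $U^\top y$, and it is conveyed by $y$ and one scalar. The number $\rho$ is the fraction of the residual's norm left over. If $y=0$, we set $\tilde\delta=0$ and $\rho=1$, and nothing is sent.

**Adapting to an Unknown Schedule.** The attainable accuracy depends on future bandwidth. Phase $n$ aims at accuracy $n^{-1/2}$ and ends when its clock reaches $n$. The network thus determines how many phases finish.

### 2.3. Comparisons with ComParFreFL

Both methods send one compressed vector up and one model down per round. Apart from the restarts, there are two main differences.

**1) Feedback on the Step Length.** ComParFreFL fixes its step length in advance. PaceFL obtains it from the credits, at the cost of one scalar per upload.

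**2) Rotated Messages.** PaceFL applies the given compressor to a rotated vector. This costs a second scalar and requires shared randomness.

PaceFL also evaluates all $K$ gradients at the received model, so it has no local stepsize.

### 2.4. Theoretical Results

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$, where $L,\Delta>0$.*

**Assumption 2** (Stochastic Gradients). *A query of client $i$ at $\theta$ uses a fresh sample and returns a vector with mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.*

**Assumption 3** (Compression Schedule). *There is a fixed array $q_{i,t}\in[0,1]$ such that $\mathbb E\|\mathcal C_{i,t}(z)-z\|^2\le q_{i,t}^2\|z\|^2$ for all $z$. The compressors of one round may share their randomness, which is independent of all other randomness.*

ComParFreFL assumes the special case $q_{i,t}=q_i<1$. For a probability vector $w$ on $\{1,\dots,T\}$, define its **energy** by

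$$
\mathcal Q(w)=\sum_{s\le t}w_sw_t\,G(s,t),\qquad 
G(s,t)=\frac1N\sum_{i=1}^N\prod_{l=s}^{t-1}\Big(1-\frac SN(1-q_{i,l})\Big).
$$

Empty products equal one. The kernel $G(s,t)$ measures how much of a residual present in round $s$ may remain undelivered in round $t$.

**Theorem 1.** *Let $\hat\theta_T$ be the output of the last phase completed within $T\ge1$ rounds, and let $D=\Delta/R+3LR+6\sigma/\sqrt B$. Under Assumptions 1–3,*

$$
\mathbb E\|\nabla f(\hat\theta_T)\|\le D\,\min\left\{1,\ 28\min_w\left[\sqrt{\mathcal Q(w)}+\Big(\frac{B\|w\|_2^2}{SK}\Big)^{1/4}\right]\right\}.
$$

**Corollary 1.** *Let $R=B=1$.*

*(i) Suppose that $q_{i,t}\le q_i<1$ for all $i$ in some $T'$ of the $T$ rounds, the other rounds being arbitrary. With $\kappa=\frac1S\sum_i\frac1{1-q_i}$,*

$$
\mathbb E\|\nabla f(\hat\theta_T)\|\le 28(\Delta+3L+6\sigma)\left[(SKT')^{-1/4}+\sqrt{\kappa/T'}\right].
$$

*(ii) Suppose there are $m$ disjoint intervals of at least $H$ rounds, on each of which $\frac SN\sum_t(1-q_{i,t})\ge1$ for every $i$. Then the same bound holds with the bracket replaced by $(SKmH)^{-1/4}+\sqrt{3/m}$.*

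**Remark 1.** For $S=N$, the identity $\frac1{1-q}=1+q+\frac{q^2}{1-q}$ gives $\kappa\le1+\alpha$. This is the improvement over (1) stated in Section 1.1. Part (i) also shows that losing any half of the rounds costs only a constant factor. By part (ii), the rate $(NKT)^{-1/4}$ survives if each client makes one lossless upload in every window of $\sqrt{T/(NK)}$ rounds.

**Remark 2.** Our compression term contains $\Delta+L$ and, when $S<N$, a factor $N/S$. Neither appears in (1), but (1) cannot hold as printed with an absolute constant.

First, for $\sigma=0$ it does not depend on $q$, which Theorem 2 below rules out. Its proof derives an $L$-dependent compression term and then drops it.

Second, its proof updates every client's momentum in every round, which is valid only for $S=N$. For a counterexample, take $f_i=\theta^2/2$, $\theta^0=1$, $\sigma=q_i=0$, $S=K=1$, $T\ge16$ and $N\ge4T^{5/4}$. By induction, all momenta of ComParFreFL lie in $[1-T^{1/4},1]$, and at most $T$ of them differ from $1$. Its direction is therefore at least $1-T^{-1/4}-T^{5/4}/N>0$. Hence $\theta^t=1-tT^{-3/4}$, and the average gradient norm grows like $T^{1/4}$.

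**Proof Sketch.** The rotation makes the compressor inputs independent of the data. We can therefore condition on the behavior of the network and treat the clock as deterministic. Given this behavior, the bias of $c$ is at most $Lr$ and the clients' noise terms are orthogonal. A completed phase $n$ then has accuracy $D/\sqrt n$. Finally, a maximum principle shows that the clock advances by at least a constant multiple of the inverse realized energy of any $w$. Appendix B gives the details.

## 3. Limits of Time-Varying Compression

We now ask whether advance knowledge of the schedule would allow a better rate. Define

$$
\mathcal E_T=\min\left\{\sqrt{L\Delta},\ \min_w\left[\sqrt{L\Delta\,\mathcal Q(w)}+\Big(\frac{L\Delta\sigma^2\|w\|_2^2}{SK}\Big)^{1/4}\right]\right\}.
$$

With $R=\sqrt{\Delta/L}$ and $B=\sigma^2/(L\Delta)$, Theorem 1 gives $\mathbb E\|\nabla f(\hat\theta_T)\|\le280\,\mathcal E_T$. For $\sigma=0$, read $\beta=1$ and $\sigma/\sqrt B=0$. These choices do not involve the schedule.

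### 3.1. Theoretical Results

Our hard compressors are all-or-nothing. In round $t$, client $i$ is *up* with probability $1-q_{i,t}^2$, and its compressor is then the identity. Otherwise it is *down* and delivers nothing. This satisfies Assumption 3. We allow unlimited messages from the server and from clients that are up, so extra scalars give no advantage.

Let $\theta^0=0$. A client *discovers* a coordinate when it is nonzero in one of the client's stochastic gradients, or when the server has discovered it in an earlier round. The server initially discovers the supports of all $\nabla f_i(0)$. After each round, it discovers every coordinate discovered by a client that is up.

An algorithm is *zero-respecting* if every query and the output vanish outside the coordinates discovered by the party producing them. On these compressors, the class contains SCAFCOM, ComParFreFL and PaceFL.

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $S=N\ge2$, and fix $K,T,L,\Delta,\sigma$ and a schedule. In each case below, there is an instance in some dimension $d$ that satisfies Assumptions 1–3 and on which the output $\hat\theta$ of every $T$-round zero-respecting algorithm obeys the stated bound. The algorithm may know the schedule and all constants.*

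*(a) If $q_{i,t}=q_t$, then $\mathbb E\|\nabla f(\hat\theta)\|\ge c_1\mathcal E_T$.*

*(b) If $q_{i,t}=q_i$, then $\mathbb E\|\nabla f(\hat\theta)\|\ge c_1\mathcal E_T/\sqrt{1+\ln N}$.*

*(c) If $q_{i,t}\in\{0,1\}$ and $\sigma=0$, then $\mathbb E\|\nabla f(\hat\theta)\|\ge c_1\mathcal E_T/\sqrt{1+\ln N}$.*

**Remark 3.** In case (a), $\mathcal E_T$ is the optimal rate for each individual schedule. Knowing the future of the network is therefore worth at most a constant factor. For fixed $L,\Delta,\sigma>0$, the default $R=B=1$ already gives the optimal dependence on $N,K,T$ and the schedule.

### 3.2. Comparisons with Existing Compressed FL Approaches

*Table 1.* Rounds needed for $\mathbb E\|\nabla f\|\le\epsilon$ with a constant common factor $q\ge1/2$, suppressing $L,\Delta,\sigma$. The last column shows whether the guarantee covers schedules with outages.

| Algorithm | Setting | Rounds | Must know | Outages |
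|---|---|---|---|---|
| NEOLITHIC | $S=N$, $K=1$ | $\tilde{\mathcal O}\big(\frac1{N\epsilon^4}+\frac1{(1-q)\epsilon^2}\big)$ | $q,L,\Delta,\sigma,T$ | ✗ |
| SCAFCOM | any $S,K$ | $\frac1{SK\epsilon^4}+\frac N{S\sqrt{(1-q)K}\epsilon^3}+\frac N{S(1-q)\epsilon^2}$ | $q,L,\Delta,\sigma,T$ | ✗ |
| Sadiev et al. (2025), Thm. 1 | $S=N$, $K=1$ | $\tilde{\mathcal O}\big(\frac1{(1-q)^8\epsilon^4}\big)$ | none | ✗ |
| ComParFreFL | $S=N$ (Remark 2) | $\frac1{NK\epsilon^4}+\frac N{(1-q)^2\epsilon^2}$ | $T$ | ✗ |
| **PaceFL** | any $S,K$ | $\frac1{SK\epsilon^4}+\frac N{S(1-q)\epsilon^2}$ | none | ✓ |

PaceFL reduces the compression cost of ComParFreFL by a factor $N/(1-q)$. It removes the middle term of SCAFCOM, which can exceed the other two by a factor $\sqrt N$. It also avoids the logarithms of NEOLITHIC. Unlike these methods, it uses two extra scalars and a shared rotation.

## 4. Conclusions

Letting delivered uploads set the server's pace yields a parameter-free guarantee for every compression schedule. The energy of the schedule takes the place of its worst contraction factor.

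Some limitations remain. The schedule may not depend on the sampled data. An exact random rotation costs $\mathcal O(d^2)$ operations, and we do not analyze fast substitutes. The lower bounds concern zero-respecting algorithms under full participation. We do not claim that the factor $N/S$ is optimal, and tuned methods without compression achieve a smaller one (Zhao et al., 2021). The study is theoretical and includes no experiments.

# A. Related Work

**Compressed Federated Learning.** Compressing the difference from a control variate with a contractive compressor is the EF21 mechanism. Fatkhullin et al. (2023) and Huang et al. (2024) combined it with client momentum. Makarenko et al. (2022) and Xin et al. (2023) vary the compression level during training. We know of no earlier rate that is optimal for each compression schedule.

**Delay-Adaptive Optimization.** The closest precedent for our clock is the rule of Wu et al. (2022), which limits the sum of the stepsizes over the current delay window. Our rule averages over clients and credits partially delivered vectors. It also resembles acknowledgment clocking in TCP (Jacobson, 1988). Tyurin (2025) gives tight bounds for arbitrarily varying computation speeds.

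**Analytical Tools.** The descent inequality for normalized steps follows Cutkosky & Mehta (2020). The maximum principle in Appendix B and the weights in Theorem 2(c) are discrete versions of classical arguments in potential theory (Frostman, 1935). The lower bounds use the chain of Carmon et al. (2020), the Bernoulli oracle of Arjevani et al. (2023), and the alternating owners and coupled compressors of Huang et al. (2022).

# B. Proof of Theorem 1

We use the following notation.

- Let $p=S/N$, and let $\gamma_t$ be the value used in Line 6 of round $t$.
- A superscript $t$ marks a value at the end of round $t$. In a phase that starts in round $t_0$, the superscript $t_0-1$ marks the reset values.
- For $i\in\mathcal S_t$, let $\beta_{i,t}=\beta$ and let $\rho_{i,t}$ be given by (2). Otherwise let $\beta_{i,t}=0$, $\rho_{i,t}=1$ and $\tilde\delta_i^t=0$. In both cases $\delta_i^t=m_i^t-c_i^{t-1}$.
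- The *network trace* $\mathcal N$ consists of all sets $\mathcal S_t$ and all compressor inputs and outputs. It determines the stamps, the $\gamma_t$ and the phase boundaries.

For a fixed $\beta$, put $u_i(s,s-1)=v_i(s,s-1)=1$, and for $t\ge s$ define

$$
u_i(s,t)=(1-\beta_{i,t})u_i(s,t-1),\qquad 
v_i(s,t)=\rho_{i,t}v_i(s,t-1)+(1-\rho_{i,t})u_i(s,t).
$$

Let $\Gamma_\beta(s,t)=\frac1N\sum_iv_i(s,t-1)$ for $s\le t$. Induction gives $0\le u_i\le v_i\le1$. Since the recursions have nonnegative coefficients, $\Gamma_\beta(s,t)$ is nondecreasing in $s$ and nonincreasing in $\beta$.

Let $\hat n$ be the last phase completed by round $T$. Phase $1$ takes one round, so $\hat n\ge1$. Lemma 3 gives

$$
\mathbb E\|\nabla f(\hat\theta_T)\|\le D\,\mathbb E\,\hat n^{-1/2}\le D. \tag{3}
$$

Fix $w$ and a power of two $n$. Let $\Gamma=\Gamma_\beta$ for the value of $\beta$ in phase $n$, and put $Q_n=\sum_{s\le t}w_sw_t\Gamma(s,t)>0$.

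Suppose that $\hat n<n$. Every round $t\le T$ then belongs to a phase $n'\le n$, whose momentum parameter is at least $\beta$. Lemma 2 and monotonicity in $\beta$ give

$$
\sum_{s\le t}\gamma_s\Gamma(s,t)\ge1\qquad(t\le T). \tag{4}
$$

A phase $n'<n$ advances its clock by at most $n'+1\le2n'$, and phase $n$ advances it by less than $n$. Hence $\sum_{s\le T}\gamma_s\le3n$.

Put $Z(s)=\sum_{t\ge s}w_t\Gamma(s,t)$, so that $\sum_sw_sZ(s)=Q_n$. By Markov's inequality, the set $A=\{s:Z(s)\le2Q_n\}$ has $w$-mass at least $1/2$. For any $s$, let $s'$ be the first element of $A$ with $s'\ge s$. Monotonicity in $s$ gives the maximum principle

$$
\sum_{t\in A,\,t\ge s}w_t\Gamma(s,t)\le Z(s')\le2Q_n .
$$

If no such $s'$ exists, the sum is empty. Multiplying (4) by $w_t$ and summing over $A$ yields

$$
\frac12\le\sum_s\gamma_s\sum_{t\in A,\,t\ge s}w_t\Gamma(s,t)\le6nQ_n .
$$

Therefore $\Pr(\hat n<n)\le12n\,\mathbb EQ_n$.

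Let $b=B\|w\|_2^2/(SK)$ and $\eta=\sqrt{\mathcal Q(w)}+b^{1/4}$. If $n\le\eta^{-2}$, then $nb\le\sqrt b$, and Lemma 4 gives $\mathbb EQ_n\le8\eta^2$. Thus $\Pr(\hat n<n)\le96n\eta^2$. This bound is trivial for larger $n$.

Rounding up to the next power of two gives $\Pr(\hat n\le x)\le192x\eta^2$ for all $x>0$. Consequently,

$$
\mathbb E\,\hat n^{-1/2}\le\int_0^\infty\min\{1,192\eta^2/x^2\}\,dx=2\sqrt{192}\,\eta\le28\eta .
$$

Together with (3), this proves Theorem 1. $\square$

**Proof of Corollary 1.** For (i), take $w$ uniform on the $T'$ rounds, so that $\|w\|_2^2=1/T'$. For each $s$, summing geometric series gives

$$
\sum_{t\ge s}w_tG(s,t)\le\frac1{NT'}\sum_i\frac1{p(1-q_i)}=\frac\kappa{T'}.
$$

For (ii), spread mass $1/m$ uniformly over each interval, so that $\|w\|_2^2\le1/(mH)$. If $k$ of the intervals lie strictly between those of $s$ and $t$, then $G(s,t)\le e^{-k}$. Hence $\mathcal Q(w)\le(2+\sum_{k\ge1}e^{-k})/m\le3/m$. $\square$

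### B.1. Proof of Technical Lemmas

**Lemma 1.** *(i) The parts of $\mathcal N$ from different rounds are independent, and $\mathbb E\rho_{i,t}\le1-p(1-q_{i,t})$.*

*(ii) Writing $\rho=\rho_{i,t}$, we have $\delta_i^t-\tilde\delta_i^t=M_{i,t}\delta_i^t$ with $M_{i,t}=\rho^2I+\rho\sqrt{1-\rho^2}\,J_{i,t}$. Here $J_{i,t}$ is skew-symmetric, $\|J_{i,t}\|\le1$ and $\|M_{i,t}\|\le\rho$.*

*(iii) Condition on $\mathcal N$, and process the clients of each round one at a time. Then Assumption 2 still holds, and each $J_{i,t}$ has mean zero given everything generated before it.*

*Proof.* We generate the randomness in a different order. First draw the sets $\mathcal S_t$, independent uniform unit vectors $z_{i,t}$, and the outputs $y_{i,t}=\mathcal C_{i,t}(z_{i,t})$. Then run the algorithm. When a client must encode a direction $e$, draw $U$ uniformly from the orthogonal matrices with $Ue=z_{i,t}$.

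The vectors $z_{i,t}$ of round $t$ are independent of the compressors' randomness and of everything computed before the encodings of that round. The matrices $U$ are therefore fresh and uniform, and the process has the original law.

Independence across rounds is now immediate. Moreover, $\rho$ is the distance from $z$ to the span of $y$, so $\rho\le\|z-y\|$. Assumption 3 and Jensen's inequality give (i).

Let $\Pi$ be the projection onto the span of $U^\top y$. The vector $e-\Pi e$ has norm $\rho$ and inner product $\rho^2$ with $e$. Hence

$$
e-\Pi e=\rho^2e+\rho\sqrt{1-\rho^2}\,o
$$

for a unit vector $o\perp e$, where we take $o=0$ if $\rho\in\{0,1\}$. Put $J=oe^\top-eo^\top$, and $J=0$ for unsampled clients. Then $Je=o$ and $\|J\|\le1$. Skew-symmetry gives

$$
\|Mx\|^2=\rho^4\|x\|^2+\rho^2(1-\rho^2)\|Jx\|^2\le\rho^2\|x\|^2,
$$

which proves (ii).

The data samples are independent of $\mathcal N$. Replacing $U$ by $U(2ee^\top-I)$ preserves its conditional law and replaces $o$ by $-o$. This proves (iii). $\square$

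**Lemma 2.** *In every round $t$ of a phase that starts at $t_0$, we have $0\le\gamma_t\le1$, $h^t-\frac1N\sum_i\pi_i^t\le1$, and*

$$
\sum_{s=t_0}^t\gamma_s\Gamma_\beta(s,t)=1,\qquad \Gamma_\beta(t_0,t)\le1/h^t .
$$

*Proof.* Lines 6, 10 and 11 give $h^t=1+\frac1N\sum_i\pi_i^{t-1}$. Line 10 can be written as $\pi_i^t=\rho_{i,t}\pi_i^{t-1}+(1-\rho_{i,t})\tau_i^t$. By induction, $\pi_i\le\tau_i\le h$ and all three are nondecreasing. This proves the first two claims.

The same updates give, by induction,

$$
h^t-\tau_i^t=\sum_{s=t_0}^t\gamma_su_i(s,t),\qquad h^t-\pi_i^t=\sum_{s=t_0}^t\gamma_sv_i(s,t).
$$

Since $v_i(t,t-1)=1$, it follows that $h^t-\pi_i^{t-1}=\sum_{s=t_0}^t\gamma_sv_i(s,t-1)$. Averaging over $i$ gives the identity. The last claim follows from $\Gamma_\beta(s,t)\ge\Gamma_\beta(t_0,t)$ and $\sum_{s=t_0}^t\gamma_s=h^t$. $\square$

**Lemma 3.** *If phase $n$ is completed, its output satisfies $\mathbb E[\|\nabla f(\hat\theta)\|\mid\mathcal N]\le D/\sqrt n$.*

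*Proof.* All expectations in this proof are conditional on $\mathcal N$. By Lemma 1, $m_i^t-c_i^t=M_{i,t}(m_i^t-c_i^{t-1})$. Define noiseless counterparts $\mu_i,\nu_i$ of $m_i,c_i$. Both start at $\nabla f_i(\theta^0)$ and use the same iterates and matrices:

$$
\mu_i^t=(1-\beta_{i,t})\mu_i^{t-1}+\beta_{i,t}\nabla f_i(\theta^t),\qquad 
\mu_i^t-\nu_i^t=M_{i,t}(\mu_i^t-\nu_i^{t-1}).
$$

*Bias.* We show by induction that

$$
\|\nabla f_i(\theta^t)-\mu_i^t\|\le Lr(h^t-\tau_i^t),\qquad \|\mu_i^t-\nu_i^t\|\le Lr(\tau_i^t-\pi_i^t).
$$

Both bounds hold at the reset. Smoothness and the induction hypothesis give $\|\nabla f_i(\theta^t)-\mu_i^{t-1}\|\le Lr(h^t-\tau_i^{t-1})$. Multiplying by $1-\beta_{i,t}$ gives the first bound.

Multiplying instead by $\beta_{i,t}$ gives $\|\mu_i^t-\mu_i^{t-1}\|\le Lr(\tau_i^t-\tau_i^{t-1})$. Hence

$$
\|\mu_i^t-\nu_i^t\|\le\rho_{i,t}Lr(\tau_i^t-\pi_i^{t-1})=Lr(\tau_i^t-\pi_i^t).
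$$

Adding the two bounds, averaging over $i$ and using Lemma 2 gives

$$
\Big\|\frac1N\sum_i\nu_i^t-\nabla f(\theta^t)\Big\|\le Lr. \tag{5}
$$

*Noise.* Let $\zeta_i=m_i-\mu_i$ and $\chi_i=c_i-\nu_i$. At the reset, both have second moment at most $\sigma^2/K_0$. The recursion $\mathbb E\|\zeta_i^t\|^2\le(1-\beta_{i,t})\mathbb E\|\zeta_i^{t-1}\|^2+\beta_{i,t}^2\sigma^2/K$ gives

$$
\mathbb E\|\zeta_i^t\|^2\le\beta\sigma^2/K+u_i(t_0,t)\sigma^2/K_0 .
$$

By linearity, $\zeta_i^t-\chi_i^t=M_{i,t}(\zeta_i^t-\chi_i^{t-1})$. With $\rho=\rho_{i,t}$, this reads

$$
\chi_i^t=(1-\rho^2)\zeta_i^t+\rho^2\chi_i^{t-1}-\rho\sqrt{1-\rho^2}\,J_{i,t}(\zeta_i^t-\chi_i^{t-1}). \tag{6}
$$

The last term has conditional mean zero. The identity $\|ax+(1-a)y\|^2+a(1-a)\|x-y\|^2=a\|x\|^2+(1-a)\|y\|^2$ therefore yields

$$
\mathbb E\|\chi_i^t\|^2\le(1-\rho^2)\mathbb E\|\zeta_i^t\|^2+\rho^2\,\mathbb E\|\chi_i^{t-1}\|^2 .
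$$

Since $\rho^2\le\rho$ and $u_i(t_0,t)\le v_i(t_0,t-1)$, induction gives

$$
\mathbb E\|\chi_i^t\|^2\le\beta\sigma^2/K+v_i(t_0,t)\sigma^2/K_0.
$$

Unrolling (6) writes $\chi_i^t$ as a linear combination of client $i$'s gradient errors and its terms $J_{i,s}(\zeta_i^s-\chi_i^{s-1})$. The coefficients are scalars determined by $\mathcal N$. By Lemma 1(iii), these vectors, taken over all clients and rounds, form one martingale difference sequence. Hence $\mathbb E\langle\chi_i^t,\chi_j^t\rangle=0$ for $i\ne j$. Lemma 2 then gives

$$
\mathbb E\Big\|\frac1N\sum_i\chi_i^{t-1}\Big\|^2\le\frac{\beta\sigma^2}{NK}+\frac{\sigma^2\,\Gamma_\beta(t_0,t)}{NK_0}\le\frac{\sigma^2}{B}\Big(\frac1n+\frac1{h^t}\Big).
$$

Let $E_t=\|c^{t-1}-\nabla f(\theta^{t-1})\|$. Since $c=\frac1N\sum_ic_i$, combining the last bound with (5) gives

$$
\mathbb EE_t\le Lr+\frac\sigma{\sqrt B}\Big(\frac1{\sqrt n}+\frac1{\sqrt{h^t}}\Big).
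$$

*Descent.* For all vectors $g$ and $c$, we have $\langle g,c/\|c\|\rangle\ge\|g\|-2\|c-g\|$. Smoothness and $\gamma_t\le1$ therefore give

$$
f(\theta^t)\le f(\theta^{t-1})-r\gamma_t\|\nabla f(\theta^{t-1})\|+2r\gamma_tE_t+Lr^2\gamma_t/2 .
$$

Let $\bar h\ge n$ be the final clock value, and note that $\sum_t\gamma_t/\sqrt{h^t}\le2\sqrt{\bar h}$. Summing over the phase and dividing by $r\bar h$ gives

$$
\mathbb E\|\nabla f(\hat\theta)\|\le\frac\Delta{rn}+\frac52Lr+\frac{6\sigma}{\sqrt{Bn}}\le\frac D{\sqrt n}.\qquad\square
$$

**Lemma 4.** *$\mathbb EQ_n\le8\mathcal Q(w)+4nB\|w\|_2^2/(SK)$.*

*Proof.* Let $s\le j\le t$. For $l\ge j$ we have $u_i(s,l)\le u_i(s,j-1)$. Unrolling the recursion for $v_i$ from round $j$ therefore gives

$$
v_i(s,t-1)\le u_i(s,j-1)+\prod_{l=j}^{t-1}\rho_{i,l}.
$$

By Lemma 1(i),

$$
\mathbb E\Gamma(s,t)\le(1-p\beta)^{j-s}+G(j,t). \tag{7}
$$

Let $\iota:(0,1)\to\{1,\dots,T\}$ be the quantile function of $w$. For any nonnegative kernel $F$, the integral $\iint_{x<y}F(\iota(x),\iota(y))\,dx\,dy$ lies between $\frac12\sum_{s\le t}w_sw_tF(s,t)$ and $\sum_{s\le t}w_sw_tF(s,t)$.

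Apply (7) with $s=\iota(x)$, $t=\iota(y)$ and $j=\iota((x+y)/2)$. Substitute the midpoint for $y$ in the first term and for $x$ in the second. Each substitution has Jacobian $2$, so

$$
\mathbb EQ_n\le4\sum_{s\le t}w_sw_t(1-p\beta)^{t-s}+4\mathcal Q(w).
$$

If $\beta=1$, the remaining sum is at most $\mathcal Q(w)$, because $(1-p)^{t-s}\le G(s,t)$. Otherwise $\sum_sw_sw_{s+k}\le\|w\|_2^2$ bounds it by $\|w\|_2^2/(p\beta)=nB\|w\|_2^2/(SK)$. $\square$

# C. Proof of Theorem 2

All three cases use Lemma 5. It builds a chain of $d$ links, in which link $k$ has a weight $\lambda_k$ and a set $A_k$ of owners. Let $P_t$ be the largest coordinate discovered by the server after round $t$. The output has gradient norm at least $\epsilon$ whenever $P_T<d$. Fix a partition of the clients into two halves, each of size at least $N/3$.

**Case (a).** Let all clients be up or down together. Put $\epsilon=c_2\mathcal E_T$ and $d=\lfloor c_0L\Delta/(3\epsilon^2)\rfloor$, with $c_0$ from Lemma 5. Take the absolute constant $c_2$ small enough that $d\ge16$. Give every link weight $3$, and let the two halves own the links alternately.

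Let $\omega=\min\{1,225\epsilon^2/\sigma^2\}$, with $\omega=1$ if $\sigma=0$. At a point whose last nonzero coordinate is $j$, the oracle multiplies coordinate $j+1$ of the gradient by $\xi/\omega$, where $\xi\sim\mathrm{Bernoulli}(\omega)$. By Lemma 5(ii), Assumption 2 holds. Draw the $NK$ coins of each round in advance.

Split the rounds into blocks of length $H=\lceil1/(NK\omega)\rceil$, with at most one incomplete block at the end. For each complete block $I_j$, put

$$
W_j=\min\Big\{1,\sum_{t\in I_j}(1-q_t)\Big\},\qquad W=\sum_jW_j .
$$

The index $P_t$ can increase during $I_j$ only if the clients are up in some round of $I_j$. This has probability at most $2W_j$.

By Lemma 5(iii), every increase after the first in a block needs a successful coin in a round after the previous increase. The total increase is thus at most $1+Y$, where $Y$ counts the rounds of the block with a successful coin. The variable $Y$ is independent of the compressors, and $\mathbb EY\le H\min\{1,NK\omega\}\le2$. Including the initial coordinate and the incomplete block gives

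$$
\mathbb EP_T\le4+6W.
$$

If $4+6W\le d/2$, Markov's inequality gives $\mathbb E\|\nabla f(\hat\theta)\|\ge\epsilon/2$, as required.

Otherwise $W\ge d/24\ge c_0L\Delta/(144\epsilon^2)$. Let $w$ spread mass $W_j/W$ uniformly over $I_j$. Then

$$
\|w\|_2^2\le\frac1{HW},\qquad \frac{\sigma^2}{NKH}\le225\epsilon^2.
$$

For $s\in I_j$, we also have

$$
\sum_{t\ge s}w_tG(s,t)\le\frac1W\Big(1+\sum_{k>j}W_k\,e^{-\sum_{j<l<k}W_l}\Big)\le\frac{1+e}W .
$$

The last step uses $W_ke^{-x}\le e\int_x^{x+W_k}e^{-u}du$, which holds because $W_k\le1$. Hence $\mathcal Q(w)\le4/W$.

This $w$ shows that $\mathcal E_T\le C\epsilon$ for an absolute constant $C$ independent of $c_2$. That is impossible once $c_2<1/C$.

**Case (b).** Let $\kappa_i=\min\{T,1/(1-q_i)\}$, ordered so that $\kappa_1\ge\dots\ge\kappa_N$. The uniform vector $\bar w$ satisfies $\mathcal Q(\bar w)\le\sum_i\kappa_i/(NT)$. If $k$ maximizes $k\kappa_k$, then $\sum_i\kappa_i\le(1+\ln N)k\kappa_k$.

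Decide which clients are up using one shared uniform variable per round. In any round, the probability that one of the first $k$ clients is up is then at most $2/\kappa_k$.

Let the first $\lceil k/2\rceil$ clients own the even links, and let the others own the odd links. Give every link weight $3N/k$, take $d=\lceil10T/\kappa_k\rceil$, and use exact gradients. Every even link needs a round in which one of its owners is up, so

$$
\mathbb EP_T\le1+4T/\kappa_k\le d/2 .
$$

The total weight is at most $33NT/(k\kappa_k)\le33(1+\ln N)/\mathcal Q(\bar w)$. Lemma 5 and Markov's inequality give a lower bound of order $\sqrt{L\Delta\,\mathcal Q(\bar w)/(1+\ln N)}$.

Identity compressors are admissible for every schedule, and $\|w\|_2^2\ge1/T$ for every $w$. Case (a) with $q_t=0$ therefore gives a second lower bound, of order $\min\{\sqrt{L\Delta},(L\Delta\sigma^2/(NKT))^{1/4}\}$. The harder of the two instances proves the claim.

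**Case (c).** Here $G(s,t)$ is the fraction of clients that are down in all rounds $s,\dots,t-1$. Give the interval $[s,t]$ the cost $1/G(s,t)$, so that singletons cost $1$. Let $V(t)$ be the least total cost of a partition of $\{1,\dots,t\}$ into intervals, with $V(0)=0$. Then $V$ is nondecreasing, and

$$
V(t)-V(s-1)\le1/G(s,t).
$$

Put $w_t=(V(t)-V(t-1))/V(T)$. For $k=1,\dots,N$, the set $\{s\le t:G(s,t)\ge k/N\}$ is an interval ending at $t$. Its $w$-mass is thus at most $N/(kV(T))$. Since $G$ takes values in multiples of $1/N$,

$$
\sum_{s\le t}w_sG(s,t)\le\frac1N\sum_{k=1}^N\frac N{kV(T)},\qquad\text{and hence}\qquad \mathcal Q(w)\le\frac{1+\ln N}{V(T)}. \tag{8}
$$

Now go through an optimal partition of $\{1,\dots,T\}$ in order, assigning links to the two halves alternately. For an interval $[s,t]$ with $\mu=G(s,t)$, append one or two links of weight $3$. Then append links of weights $3,6,12,\dots$, stopping at the first weight that is at least $2/\mu$. Call this last link the interval's *barrier*.

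One half contains at least $\mu N/2$ clients that are down in rounds $s,\dots,t-1$. Choose between one and two initial links so that the barrier falls in this half, and make those clients its owners. Every other link is owned by its whole half.

The links of this interval have total weight at most $6+8/\mu\le14/\mu$. After the last interval, append one more link of weight $3$. The total weight is at most $17V(T)$.

By induction and Lemma 5(iii), the server cannot reach a barrier before the last round of its interval, and cannot pass it in that round. Hence $P_T<d$. Lemma 5 applies with $\epsilon^2=c_0L\Delta/(17V(T))$, and (8) completes the proof. $\square$

### C.1. Proof of Technical Lemmas

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\lambda_1,\dots,\lambda_d>0$ and $A_1,\dots,A_d\subseteq\{1,\dots,N\}$ satisfy*

$$
\lambda_{k+1}\le2\lambda_k,\qquad |A_k|\ge N/\lambda_k,\qquad A_k\cap A_{k+1}=\emptyset,\qquad \epsilon^2\sum_k\lambda_k\le c_0L\Delta .
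$$

*Then there are functions $f_i$ on $\mathbb R^d$ that satisfy Assumption 1 with $\theta^0=0$ and have these properties.*

*(i) If $\theta_d=0$, then $\|\nabla f(\theta)\|\ge\epsilon$.*

*(ii) Let $j$ be the last nonzero coordinate of $\theta$, with $j=0$ for $\theta=0$. Then $\nabla f_i(\theta)$ vanishes beyond coordinate $j+1$. That coordinate is zero unless $i\in A_{j+1}$, and its magnitude is at most $5\lambda_{j+1}\epsilon$.*

*(iii) Suppose the oracle does not enlarge the support of the gradient. For every zero-respecting algorithm, $P_0\le1$ and $P_t\le P_{t-1}+1$. A coordinate $k\ge2$ first reaches the server through a member of $A_k$ that is up and that found it after the server had discovered $k-1$.*

*Proof.* Following Carmon et al. (2020), let $\Psi(x)=0$ for $x\le1/2$ and $\Psi(x)=\exp(1-(2x-1)^{-2})$ otherwise. Let $\Phi(y)=\sqrt e\int_{-\infty}^ye^{-s^2/2}ds$.

By their Lemma 1, both functions are nonnegative, nondecreasing and bounded, with bounded first and second derivatives. Moreover, $\Psi<e$, $\Phi'\le\sqrt e$, and $\Psi(x)\Phi'(y)\ge1$ whenever $x\ge1>|y|$. Put

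$$
\psi(x,y)=\Psi(-x)\Phi(-y)-\Psi(x)\Phi(y).
$$

Both partial derivatives of $\psi$ are nonpositive, $\nabla\psi(0,y)=0$, and $|\partial_y\psi|\le5$. Also, $\partial_y\psi\le-1$ whenever $|x|\ge1>|y|$.

For a length $\ell>0$, define

$$
\phi_k(\theta)=\epsilon\ell\lambda_k\,\psi\Big(\frac{\theta_{k-1}}{\ell\lambda_{k-1}},\frac{\theta_k}{\ell\lambda_k}\Big),\qquad 
f_i=\sum_{k:\,i\in A_k}\frac N{|A_k|}\phi_k ,
$$

where the first argument of $\psi$ is replaced by $1$ when $k=1$. Then $f=\sum_k\phi_k$.

The links of one client involve disjoint pairs of coordinates. Since $N/|A_k|\le\lambda_k\le2\lambda_{k-1}$, each Hessian block has norm at most $C_1\epsilon/\ell$ for an absolute constant $C_1$. Taking $\ell=C_1\epsilon/L$ makes every $f_i$ $L$-smooth. The initial gap is at most $2\sup|\psi|\,\epsilon\ell\sum_k\lambda_k$, which is at most $\Delta$ for small $c_0$.

For (i), let $k$ be the first index with $|\theta_k|<\ell\lambda_k$. Then $\partial_kf\le\partial_k\phi_k\le-\epsilon$.

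Part (ii) follows from $\nabla\psi(0,y)=0$ and $|\partial_y\psi|\le5$.

For (iii), part (ii) gives $P_0\le1$. Suppose the server's index has just become $P$ and nobody has discovered a later coordinate. While the index equals $P$, part (ii) confines the clients outside $A_{P+1}$ to the first $P$ coordinates. Members of $A_{P+1}$ do not belong to $A_{P+2}$, so they are confined to the first $P+1$ coordinates. The index can therefore rise only to $P+1$, and only through such a member. At that moment nobody has discovered a later coordinate, which completes the induction. $\square$
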